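# The Load Threshold of Nearest-to-Origin Scheduling for Online Data-Intensive Service Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a data-intensive service, a function runs only after a live packet has met static objects fetched from a cache. The DI-DCNC policy of Cai, Llorca, Tulino and Molisch schedules packets by hop count and gives each pair the count of its live member. We ask how much throughput this inheritance rule costs. Suppose that routes are prescribed, arrivals are bounded and i.i.d., and pairing lowers the count of a static packet by at most $d\ge1$. We prove that every such network is stable at utilizations below the root $\rho_d\in(0,1)$ of $\rho/(1-\rho)^2=(d-1)^{d-1}/d^d$. This worst-case threshold is exact for a simple tie-breaking rule, and already $\rho_1\approx0.382$. For every tie-breaking rule, the threshold is asymptotic to $1/(\mathrm e d)$. We also construct directed networks in which DI-DCNC itself, with route ties resolved by fewest edges, is unstable with positive probability at an arbitrarily small fraction of capacity. Its throughput-optimality theorem is therefore false as stated. An offset in the live counter, together with an arbitrarily small capacity margin, restores stability.

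**Index Terms**—Distributed cloud, caching, network control, fork-join networks, priority scheduling, stability.

## 1 Introduction

Applications such as augmented reality combine live data with digital objects stored in the network. Cai, Llorca, Tulino and Molisch [1] model the delivery of these services on an augmented layered graph (ALG). Their control policy, DI-DCNC, selects routes using virtual queues and schedules packets by the extended nearest-to-origin (ENTO) rule, which favors packets that have crossed fewer ALG edges.

This model raises an issue that service chains do not. A live packet and a static packet reach a processor with different hop counts, and the pair needs a single count. In [1] it takes the live count. A static packet that has waited at low priority can therefore release work of high priority, which then delays other static packets.

This paper asks: *if pairing can lower a count by at most $d$, up to what load is ENTO guaranteed to be stable?*

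### 1.1 Related Works

#### 1.1.1 Nearest-to-Origin Scheduling

Without joins, nearest-to-origin scheduling is stable on every network that is not overloaded [2], [3]. This fact underlies the throughput-optimal policies of [4], [5].

The argument is carried over to paired packets in [1, Appendix B.2]. Its induction assumes that work of a given count comes either from new requests or from work of smaller count. That assumption fails when a pair is completed by a static packet of larger count.

Li et al. [6] recently obtained a throughput-optimal policy for service DAGs, using their own nearest-to-origin scheduler. Our results concern the inheritance rule of [1], and we make no claim about that policy.

#### 1.1.2 Instability Below Capacity

Priority rules can destabilize underloaded networks [7], [8], and FIFO can be unstable at arbitrarily low load [9], [10]. If an adversary may change priorities, no greedy policy is universally stable [11]. Our construction uses the mechanism of [7], [8], in which a released backlog starves another stream.

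#### 1.1.3 Guaranteed Utilization

Classical guarantees depend on the longest route. With routes of at most $\ell$ links, FIFO has bounded delay below utilization $1/(\ell-1)$ [12], and every greedy policy is stable at rate $1/(\ell+1)$ [13]. We use the same kind of self-consistent delay bound, but weight it by count, which removes the dependence on route length. The constant $(d-1)^{d-1}/d^d$ is the oscillation threshold of a delay difference equation, due to Erbe and Zhang [14].

### 1.2 Our Contributions

1. We give a load guarantee $\rho_d$ for ENTO that depends only on the largest drop $d$ in count. It holds for any topology, number of functions and tie-breaking rule.
2. For prescribed routes, we show that $\rho_d$ is the exact worst-case threshold of one fixed tie-breaking rule. For $d\ge3$, no rule has a threshold above $\rho_{d-2}$.
3. We show that DI-DCNC, with route ties resolved by fewest edges, guarantees no positive fraction of the stability region over directed networks. This disproves [1, Theorem 2]. We also give a simple repair.

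Section 2 describes the model. Sections 3 and 4 state the results for ENTO and DI-DCNC, Section 5 presents the unstable networks, and Section 6 concludes.

## 2 System Model

### 2.1 Network and Service Model

We use the model of [1] under a fixed database placement $x$. The network is a directed graph $(\mathcal V,\mathcal E)$. Each *interface* $e$, meaning a node's processor or a link, can serve $C_e>0$ units of work per slot.

A client has a source, a destination and a chain of functions. For each live input packet, a function needs $\zeta$ static packets from a given database, imposes a given workload, and outputs $\xi$ live packets. Arrivals are bounded and i.i.d. over time, with rate vector $\boldsymbol\lambda$. The network starts empty.

On arrival, a request receives an *efficient route* (ER). This consists of a processing node for each function and acyclic paths for the live and static packets. The live packet and all static packets enter the network at once. We write $\Lambda(x)$ for the set of rate vectors that can be split over ERs without exceeding any capacity.

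The system is *rate stable* if the total backlog $R(t)$, including unpaired packets, satisfies $R(t)/t\to0$ almost surely.

### 2.2 Packet Scheduling

A live packet starts with count $0$ and gains one for each link or processing step. A static packet has count $i$ on its $i$th link, because its ALG path begins with an edge from the super static source. A pair has the count of its live member.

In each slot, ENTO serves the available work of an interface in increasing order of count, until the work or the capacity runs out. Service is divisible, and a packet served in one slot is available downstream in the next.

Equal counts are ordered by a *tie-breaking rule* $\pi$, which may be random and depend on the history. The rule $\pi_0$ puts live packets before static packets, then favors the function with the larger workload, and is otherwise arbitrary.

**Definition 1 (Lag).** An ER has *lag at most $d$* if, for each function, the number of links on the static path exceeds the count of the pair by at most $d$.

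### 2.3 Route Selection

DI-DCNC maintains virtual queues
$$\tilde Q_e(t+1)=[\tilde Q_e(t)+\tilde a_e(t)-C_e]^+,$$
where $\tilde a_e(t)$ is the work at $e$ required by the requests arriving in slot $t$. It selects an ER of minimum weight $\sum_e w_e\tilde Q_e(t)/C_e^2$, where $w_e$ is the work per request that the ER places on $e$. Packets are then scheduled by ENTO.

## 3 Load Threshold of ENTO

**Definition 2.** Consider all instances in which each client uses one prescribed ER of lag at most $d$, and each interface has mean load at most $\rho C_e$. The *load threshold* $\rho^\star_\pi(d)$ is the supremum of the $\rho$ for which all these instances are rate stable under ENTO with rule $\pi$.

Let $\rho_0=1$. For $d\ge1$, define $\rho_d\in(0,1)$ by
$$\frac{\rho_d}{(1-\rho_d)^2}=c_d,\qquad c_d=\frac{(d-1)^{d-1}}{d^d},\qquad c_1=1. \tag{1}$$

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
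| $\rho_d$ | 1 | $(3-\sqrt5)/2\approx0.382$ | $3-2\sqrt2\approx0.172$ | $\approx0.116$ | $\approx0.088$ |

**Theorem 1.** The load threshold satisfies:

(i) $\rho^\star_\pi(d)\ge\rho_d$ for every $\pi$ and every $d\ge0$;

(ii) $\rho^\star_{\pi_0}(d)=\rho_d$ for every $d\ge1$;

(iii) $\rho^\star_\pi(d)\le\rho_{d-2}$ for every $\pi$ and every $d\ge3$.

In particular, $\rho^\star_\pi(d)=(1+O(1/d))/(\mathrm e d)$, uniformly in $\pi$.

*Proof:* Part (i) follows from Proposition 1 below, since the strong law of large numbers gives $B=o(T)$. The upper bounds are proved in Appendices D.1 and D.2. ∎

**Proposition 1.** Fix an instance, $d\ge0$ and $0<\rho<\rho_d$. Let ERs of lag at most $d$ be selected in any manner. Suppose that, up to time $T$, the requests of any $n$ consecutive slots place at most $C_e(\rho n+B)$ work on each interface $e$. Then $R(T)=O(1+B)$ under ENTO, with a constant independent of $T$, $B$ and $\pi$.

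*Proof:* See Appendix A. ∎

**Remark 1.** The intuition for (1) is as follows. Put $\kappa=\rho/(1-\rho)$. Requests held up for time $y$ can occupy a processor for time $\kappa y$. Requests that also wait behind them can then occupy a link for time $qy$, where
$$q=\kappa(1+\kappa)=\frac{\rho}{(1-\rho)^2}.$$
An output of count $h$ may have waited for a static packet at counts $1,\dots,h+d-1$. Blocking times $b_h$ can therefore reproduce themselves when $b_h\le q\sum_{l\le h+d-1}b_l$. With finitely many counts, this can be arranged once $q>c_d$.

## 4 Performance of DI-DCNC

Theorem 1 prescribes the routes. The next result shows that adaptive route selection does not remove the problem.

**Theorem 2.** For every $\eta>0$, there is an instance with single-function services and $\boldsymbol\lambda$ interior to $\eta\Lambda(x)$ with the following property. If DI-DCNC resolves ties among minimum-weight ERs by fewest edges, then for every rule $\pi$,
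$$\mathbb P\Big(\limsup_{t\to\infty}R(t)/t>0\Big)>0.$$

*Proof:* See Appendix D.3. ∎

In this instance every node has positive processing capacity and may execute every function. It is therefore a counterexample to [1, Theorem 2], which asserts rate stability throughout the interior of $\Lambda(x)$.

**Corollary 1.** Run DI-DCNC with capacities $\rho C_e$ in its virtual system. The actual system is rate stable for every $\boldsymbol\lambda$ interior to $\rho\Lambda(x)$ in either of these cases:

(i) all ERs have lag at most $d$, and $\rho<\rho_d$;

(ii) live counts start at $|\mathcal V|-1$ instead of $0$, and $\rho<1$.

*Proof:* Minimum-weight routing makes the virtual queues rate stable when the rates are interior to the region defined by the virtual capacities [1, Appendix B.1]. That argument does not involve scheduling. The work assigned to $e$ in the $n$ slots before $t$ is at most $\rho C_en+\tilde Q_e(t)$, so Proposition 1 applies with $B=o(T)$. In case (ii), every ER has lag at most $0$, and Appendix A does not use the initial value of the live count. ∎

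Case (ii) shows that every interior point of $\Lambda(x)$ can be supported, so the stability region found in [1] is unaffected.

## 5 Unstable Networks

Each unstable network carries a growing wave of congestion. We first specify when links should be blocked, and then give conditions under which a network follows this plan by itself.

### 5.1 Timetables

A *timetable* has finitely many types $h$, and a *round* $(h,n)$ for each type and each *index* $n\in\mathbb Z$. A round *closes* at the nominal time $r=r_h+n$ and *opens* at $f=f_h+n$. Closings and openings are called *events*.

Each round has a list $g_1,\dots,g_k$ of *gates*. These are rounds of smaller index and pairwise distinct types. The lists are invariant under shifts of the index, and every type occurs as a gate. Put $s=r(g_1)$ and $a=f(g_k)$.

The timetable has *lag $d$* if the following hold.

- **(T1)** Every round has $s<a<r<f$. Consecutive gates $g,g'$ satisfy $r(g)<r(g')<f(g)<f(g')$. All nominal event times are distinct and differ from $1/2$.
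- **(T2)** Each type has an integer *rank* $\nu_h\ge1$. The gates of a round of type $h$ are assigned consecutive *positions* in $\{1,\dots,\nu_h-1+d\}$, and the rank of each gate is at most its position.

The intended behavior is that static packets wait at the successive gates during $[s,a]$. The requests then occupy one interface during $[a,r]$, and their outputs block links during $[r,f]$.

Nominal time $u$ will correspond to actual time roughly proportional to $\gamma^u$, for some $\gamma>1$. Define the rates
$$\alpha_h=\frac{\gamma^r-\gamma^a}{\gamma^r-\gamma^s},\qquad \beta_h=\frac{\gamma^f-\gamma^r}{\gamma^f-\gamma^s}. \tag{2}$$
Using bars for actual times, the assignment $\bar u=\gamma^u$ solves the balance equations
$$(1-\alpha_h)\bar r=\bar a-\alpha_h\bar s,\qquad (1-\beta_h)\bar f=\bar r-\beta_h\bar s. \tag{3}$$

**Lemma 1.** Let $d\ge1$ and $\rho_d<\rho<1$. There are a timetable of lag $d$ and constants $\gamma\in(1,2]$ and $\delta,c_0>0$ with these properties.

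(i) All $\alpha_h$ and $\beta_h$ are less than $\rho$.

(ii) Give each event with $u<1/2$ the time $T_0\gamma^{u-1/2}$, where $T_0>0$. Let the later events obey (3), with each right side multiplied by an arbitrary factor in $[1-\delta,1+\delta]$. Then nominally consecutive events have time ratio in $[1+c_0,3]$, and the first later event has time at least $(1+c_0)T_0$.

*Proof:* See Appendix B. ∎

### 5.2 Realizations

Fix an integer $N$ that exceeds every value of $f-s$, every index difference between a round and its gates, and every index difference between consecutive events. Round $(h,n)$ is carried out by the *station* $(h,n\bmod N)$. The gates of a station are the stations of its gate rounds.

Each station owns one interface, its *hub*, and one or more links, its *valves*. All hubs and valves are distinct. A station of type $h$ has one *heavy* client of rate $\alpha_h$, and one *wide* client of rate $\beta_h$ for each valve. Every service has one function. We follow a request through its static packets up to the processor, and through its output afterwards.

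Let $n_c$ be the number of clients, let $1/\varepsilon\ge2$ be an integer, and put $C=2n_c/\varepsilon^2$. In each slot, independently, a client of rate $\lambda$ receives $1/\varepsilon$ requests with probability $\varepsilon\lambda$, and none otherwise.

A *realization* gives each client a designated ER such that the following hold.

- **(R1)** The clients of a station pass a common sequence of valves, one for each gate in order, followed immediately by the station's hub. A wide client finally passes its own valve. No other hub or valve is used. Live inputs reach their processor in a bounded number of slots.
- **(R2)** A heavy request takes exactly one slot of service at its hub. A wide request has one static packet and takes exactly one slot at its own valve. This work is *major*. Any other work of a designated request takes at most $1/C$ slot per interface.
- **(R3)** Major work has priority over the other designated traffic at its interface. At the valve just before a station's hub, that station's heavy traffic has priority over its wide traffic.
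- **(R4)** Some requests may be *diverted* to other ERs. For all $t$ beyond a deterministic time, at most $\varepsilon t/2$ requests are diverted before $t$. They place at most $\varepsilon t/2$ slots of work on each interface used by a designated ER.

The number of clients and the lengths of the designated ERs do not depend on $\varepsilon$. For small $\varepsilon$, the designated ERs give every interface a utilization below $\rho$.

**Proposition 2.** For all sufficiently small $\varepsilon$, a realization of the timetable of Lemma 1 satisfies $\limsup_t R(t)/t>0$ with positive probability.

*Proof:* See Appendix C. ∎

## 6 Conclusions

The count that a pair inherits determines the worst-case throughput of ENTO. With prescribed routes and the rule $\pi_0$, one hop of lag lowers the threshold from $1$ to about $0.382$. For every tie-breaking rule, the threshold decays as $1/(\mathrm e d)$.

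These are worst-case results, obtained on directed networks with batch arrivals and widely differing scaling factors. They do not conflict with the simulations in [1]. We have not determined the exact threshold of other tie-breaking rules, such as FIFO, at a given $d\ge1$.

## Appendix A: Stability Below the Threshold

Discard the arrivals after $T$. This does not affect $R(T)$, and it makes all maxima below finite.

A *task* is the work of one request at one step of its ER. It is *ready* when all of this work is available. Ages are measured from the arrival of the request. Put $\kappa=\rho/(1-\rho)$ and $B'=1+B/(1-\rho)$.

### A.1 One Interface

Take a task of count $h$ at interface $e$. Suppose that all tasks of count at most $h$ at $e$ are ready by age $A$.

Consider the maximal run of slots, just before the slot in which the task finishes, in each of which $e$ leaves available work of count at most $h$ unserved. Let its length be $n$. During the run, $e$ serves $nC_e$ units of such work, all of which became available during the run. The corresponding requests therefore arrived within $n+A$ consecutive slots, so $n\le\rho(n+A)+B$.

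Hence the task finishes at most $n+1\le\kappa A+B'$ slots after it is ready.

### A.2 Weighted Ages

The infimum of $z^d/(z-1)$ over $z>1$ is $1/c_d$ for $d\ge1$, and $0$ for $d=0$. We can thus choose $z>1$ with
$$\theta=\kappa(1+\kappa)\frac{z^d}{z-1}<1.$$
Then $\kappa\le\theta(z-1)$. Put $\theta'=(\theta+\kappa)/(1+\kappa)\in(\theta,1)$.

Let $Y$ be the least number such that, for every $h$, link tasks of count $h$ are ready by age $Yz^h$ and processing tasks of count $h$ are ready by age $Yz^{h+1}/(1+\kappa)$. By A.1, a task finishes within $\kappa$ times its bound, plus $B'$, after it is ready. The terms $B'$ add up to at most $JB'$, where $J$ bounds the number of tasks of an ER. We omit them in the following estimates.

*Static packets.* A static link task of count $h$ is ready by age
$$\sum_{l<h}\kappa Yz^l\le\frac{\kappa Yz^h}{z-1}\le\theta Yz^h.$$
By the lag bound, the static input of a pair of count $h$ arrives by age
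$$\sum_{l\le h+d}\kappa Yz^l\le\frac{\theta Yz^{h+1}}{1+\kappa}. \tag{4}$$

*Live packets.* We claim that the live input of a task of count $h$ is available by age $\theta'Yz^h$. This holds at the source, and a link preserves it because $\theta'+\kappa\le\theta'z$.

At a processor, $\theta'\le\theta z/(1+\kappa)$, so both inputs are present by the age on the right of (4). The task then finishes by age $(\theta+\kappa)Yz^{h+1}/(1+\kappa)=\theta'Yz^{h+1}$. This proves the claim.

Every bound in the definition of $Y$ has thus been improved by a factor of at most $\theta'$. Restoring the omitted terms gives
$$Y\le\theta'Y+(1+\kappa)JB'.$$
So $Y=O(1+B)$, and every request has delay $O(1+B)$. Since arrivals are bounded, $R(T)=O(1+B)$. ∎

## Appendix B: Existence and Robustness of Timetables

### B.1 Lag One

Use a single type $0$ of rank $1$, with $r_0=\rho_1$ and $f_0=1$. The only gate of $(0,n)$ is $(0,n-1)$, in position $1$. Conditions (T1) and (T2) hold.

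As $\gamma\downarrow1$, we have $\alpha_0\to\rho_1$ and $\beta_0\to(1-\rho_1)/(2-\rho_1)=\rho_1$. This proves part (i) of Lemma 1 for $d=1$.

### B.2 Larger Lags

Let $d\ge2$, take $\kappa$ and $q$ as in Remark 1, and fix $q'\in(c_d,q)$. Set $y_j=1$ for $j\le0$, and
$$y_{j+1}=y_j-q'y_{j-d+1}\qquad(j\ge0).$$
Some term is nonpositive, by the following standard argument [14]. Otherwise the ratios $t_j=y_{j+1}/y_j\in(0,1]$ would satisfy $(1-t_j)t_{j-1}\cdots t_{j-d+1}=q'$. Their upper limit $t$ would then give $q'\le(1-t)t^{d-1}\le c_d$, a contradiction.

Let $y_{H-1}$ be the first nonpositive term, so that $H\ge2$. Define
$$S_0=S_1=0,\qquad S_h=y_{H-h}\ \ (2\le h\le H),\qquad b_h=S_h-S_{h-1},$$
and $k(h)=\min(h+d-1,H)$. Then $0<b_h<qS_{k(h)}$ for $2\le h\le H$. Hence there are numbers $m_h$ with
$$S_{k(h)}<m_h<(1+\kappa)S_{k(h)},\qquad b_h<\kappa m_h. \tag{5}$$
These inequalities are strict and homogeneous. We may therefore take $b_2,\dots,b_H$ and all $m_h$ to be positive integers, with $S_h=b_2+\dots+b_h$ and $1/(b_2+2)<\rho$. Put $K=b_2+1$.

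The types are $0,\dots,H$. For a small $\omega>0$, set $\gamma=1+\omega$ and
$$r_h=(h+1)\omega,\qquad f_0=1,\qquad f_h=b_h+(H+1+h)\omega\quad(h\ge1).$$

| Round | Rank | Gates, in order | First position |
|---|---|---|---|
| $(0,n)$ | 2 | $(1,n-K),\ (2,n-K),\ (0,n-1)$ | 1 |
| $(1,n)$ | 1 | $(0,n-1)$ | 2 |
| $(h,n)$, $2\le h<H$ | $h$ | $(l,\,n-m_h+S_{l-1})$ for $l=1,\dots,k(h)$ | 1 |
| $(H,n)$ | $H$ | $(l,\,n-m_H+S_{l-1})$ for $l=1,\dots,H$, then $(0,\,n-m_H+S_H)$ | 1 |

Condition (T2) can be read from the table. Consecutive gates have the form $(l,n),(l+1,n+b_l)$, or the form $(l,n),(0,n+b_l)$ with $l\ge2$. For small $\omega$, both forms interlace as (T1) requires. The event times are distinct modulo $1$, and every round has $s<a\le n<r<f$. So (T1) holds.

As $\omega\to0$, the rates (2) behave as follows:

- $\alpha_0$, $\alpha_1$ and $\beta_1$ tend to $0$, and $\beta_0$ tends to $1/(K+1)<\rho$.
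- For $h\ge2$, the limit of $\alpha_h$ is at most $1-S_{k(h)}/m_h$, and $\beta_h$ tends to $b_h/(b_h+m_h)$. Both are below $\rho$ by (5).

This proves part (i) for small $\omega$.

### B.3 Robustness

Let the vector $X_n$ list the event times of the rounds with indices $n-N,\dots,n-1$. Equations (3) take the form $X_{n+1}=MX_n$. The solution $\gamma^u$ gives a positive eigenvector $v$ with eigenvalue $\gamma$. We show that this eigenvalue is simple and strictly dominant.

The nonzero eigenvalues of $M$, with multiplicity, are those of the index shift on the space of solutions of (3) defined for all $n\in\mathbb Z$.

For $d=1$, each round is determined by the two event times of the preceding round. The space is therefore spanned by the constant solution and $\gamma^u$, and the claim follows.

For $d\ge2$, put $\tau_n=\bar f(0,n-1)$ and $\Delta_n=\tau_{n+1}-\tau_n$. By (3), the differences $\bar r-\bar a$ and $\bar f-\bar r$ of a round are fixed positive multiples of $\bar a-\bar s$. Applying this to types $0$ and $1$ gives
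$$\bar r(1,n)=\tau_n+\mu\Delta_{n-1},\qquad \Delta_n=\chi\,(\tau_n-\tau_{n-K}-\mu\Delta_{n-K-1}),$$
where $\mu\to0$ and $\chi\to1/K$ as $\omega\to0$.

The sequence $\tau$ determines the times of types $0$ and $1$. It then determines those of types $H,H-1,\dots,2$ in turn, since each depends only on its first and last gates. So the nonzero eigenvalues of $M$, with multiplicity, are among the roots of $(z-1)P(z)$, where
$$P(z)=z^{K+1}-\chi\,(z^K+\dots+z-\mu).$$
At $\omega=0$, the polynomial $P$ has a simple root at $1$. Its other roots lie in the open unit disc, because $|z|\ge1$ and $\sum_{j=1}^Kz^{-j}=K$ force $z=1$. For small $\omega$, all roots of $P$ but one therefore remain in that disc. The remaining root is $\gamma$, which proves the claim.

Now write $X_n=p_nv+Z_n$, with $Z_n$ in the complementary invariant subspace. Choose a norm on that subspace with $\|MZ\|\le\gamma'\|Z\|$ for some $\gamma'<\gamma$. Fix $\psi\in(0,1)$. If $\|Z_n\|\le\psi p_n$, the perturbed equations give
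$$p_{n+1}\ge(\gamma-O(\delta))p_n,\qquad \|Z_{n+1}\|\le(\gamma'\psi+O(\delta))p_n.$$
For small $\delta$, the condition $\|Z_n\|\le\psi p_n$ is thus preserved. It holds for all very negative $n$, where $Z_n=0$.

Any two consecutive events $u<u'$ appear together in some $X_n$. For small $\psi$, their time ratio is uniformly as close as we wish to $\gamma^{u'-u}$. The gaps $u'-u$ take finitely many values in $(0,1]$, and no event lies at $1/2$. Part (ii) follows. ∎

## Appendix C: Instability of Realizations

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the timetable, the number of clients and the route lengths. We choose $\varepsilon$ small and then $T_0$ large, so that per-hop latencies and single batches are absorbed in $O(\varepsilon T_0)$.

"Traffic" means designated traffic. It is measured in requests, with fractions allowed, and it is *done* once its major work has been served.

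### C.1 Busy Periods

For large $T_0$, the strong law and (R4) give an event of probability at least $1/2$, depending only on the arrivals from $T_0$ onwards, on which the following holds. For all $T_0\le t\le t'$, a client of rate $\lambda$ generates $\lambda(t'-t)\pm\varepsilon t'$ traffic in $[t,t')$. We work on this event.

By (R2) and (R4), the non-major work generated before any $t\ge T_0$ totals at most $\varepsilon t$ slots on each interface that we use.

An interface is *backlogged* in a slot if it leaves available work unserved. Suppose that it is backlogged throughout $[t,t+y)$, and that it serves there $Y$ slots of major work generated before $t$. Then $y\le Y+\lambda y+2\varepsilon(t+y)$, where $\lambda<1$ is the rate of its major client, or $0$ if it has none. Hence
$$y=O(Y+\varepsilon t). \tag{6}$$
In particular, interfaces other than hubs and valves cause delays of only $O(\varepsilon t)$.

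### C.2 The Invariant

At a nominal time $u$ between events, the *current round* of a station is its first round with $f>u$. The station is

- *free* if $u<s$;
- *held* if $s<u<a$;
- *busy* if $a<u<r$;
- *closed* if $r<u<f$.

Condition (T1) and the choice of $N$ imply two facts.

- **(F1)** A held station has a closed gate, and the position of its last closed gate does not decrease while it is held. No other station has a closed gate.
- **(F2)** The gates of a free station have current rounds of smaller index than its own. The same holds for the gates of a held station that follow its last closed gate.

Traffic that is not done is called *parked* in three cases:

- its station is held, and it has not passed the valve of the last closed gate;
- its station is busy, and it is available at the hub;
- its station is closed, and it is wide traffic available at its own valve.

All other traffic that is not done is *stray*.

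We divide time into long *stages*, in which the modes are fixed, and short *transitions*. A stage ends at the first slot in which the hub of a busy station, or a valve of a closed station, has less than one slot of major work available. Until then, by (R3), these interfaces pass no other traffic.

We prove by induction that the stage ends are the events of the timetable, in nominal order, and that they obey (3) up to factors $1+O(\varepsilon)$. We also maintain two properties.

- **(I1)** At the start of a stage, the stray traffic totals $O(\varepsilon t)$.
- **(I2)** The traffic $U(t)$ of a client that is not yet done is, up to $O(\varepsilon t)$,
$$U(t)=\begin{cases}\lambda(t-\bar s)&\text{held station, or wide client of a busy station},\\ \alpha_h(t-\bar s)-(t-\bar a)&\text{heavy client of a busy station},\\ \beta_h(t-\bar s)-(t-\bar r)&\text{wide client of a closed station}.\end{cases}$$

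Section C.6 checks that the constants do not grow during the induction.

### C.3 Initialization

Let $T_0$ correspond to nominal time $1/2$, and assign times to the earlier events as in Lemma 1. The amounts that (I2) prescribes at $T_0$ are positive multiples of $T_0$. Each can be generated by consecutive batches in $O(\varepsilon T_0)$ slots.

Let there be no arrivals until time $T_0-O(\varepsilon T_0)$. Then generate the prescribed amounts in three steps:

1. for the wide clients of closed stations;
2. for the heavy clients of busy stations;
3. for the remaining clients listed in (I2).

By (F1), the traffic of each step is parked before it meets any major work. Waiting $O(\varepsilon T_0)$ slots after each step therefore gives (I1) and (I2) at $T_0$.

This finite arrival pattern has positive probability and is independent of the event in C.1.

### C.4 A Stage

Let a stage start at $t_0$. Predict all future event times using (3) without errors. Lemma 1 applies to the past and predicted times together.

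By (I2), the heavy client of a busy station, and each wide client of a closed station, has
$$U(t)=(1-\lambda)(\hat t-t)+O(\varepsilon t), \tag{7}$$
where $\hat t$ is the predicted time of that station's next event. Lemma 1 gives $\hat t-t_0=\Omega(t_0)$. By (I1), the stage lasts $\Omega(t_0)$ slots. Since $U\ge0$, it ends by the earliest predicted time plus $O(\varepsilon t)$.

Call an interface *settled* once its delays for the rest of the stage are $O(\varepsilon t)$, with a constant independent of the one in (I1). We claim that the valves of every station that is not closed become settled within $O(\varepsilon t)$ slots. This waiting time may depend on the constant in (I1). We use induction on the index of the current round, whose depth is at most the number of stations.

*Free station.* By (F1) and (F2), the gate valves on its route become settled. After a further $O(\varepsilon t)$ slots, all traffic reaching its hub was generated in this stage and has age at most $L\varepsilon t$, where $L$ is independent of (I1).

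At this point the station has only $O(\varepsilon t)$ traffic that is not done. By (6), its hub has a non-backlogged slot within $O(\varepsilon t)$ more slots. A backlogged period starting at a later time $t'$ serves only major work generated after $t'-L\varepsilon t$. Applying (6) again shows that the hub is settled. The same argument then applies to the station's valves.

*Held station.* The gate valves after its last closed gate become settled, by (F2). Its stray traffic passes them and is done within $O(\varepsilon t)$ slots, by (6). No further traffic gets through. Its own valves then carry no major work, so they are settled.

*Busy station.* No wide traffic passes the hub. Its valves clear their stray major work and are then settled. This proves the claim.

By (F1), the gate valves on the routes of busy and closed stations are now settled too. So are the hubs of closed stations, by the argument for free stations.

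For small $\varepsilon$, all of this happens well before the stage ends. From then on, stray traffic meets only settled interfaces until it is parked or done. Thus, at the end $t_1$ of the stage,
$$\text{stray traffic}=O(\varepsilon t_1),\quad\text{with a constant independent of (I1).} \tag{8}$$

The client that ends the stage therefore has $U(t_1)=O(\varepsilon t_1)$. By (7), $t_1=(1+O(\varepsilon))\hat t$ for its station's event. Predicted times are separated by factors of at least $1+c_0$, so this is the next event in nominal order. We assign it the time $t_1$.

Every other hub of a busy station and valve of a closed station, apart from those of the station concerned, still holds $\Omega(t_1)$ major work. It therefore keeps blocking throughout the following transition.

### C.5 A Transition

*Closing.* Suppose that the event closes a busy station $v$. Its heavy client has $U=O(\varepsilon t)$, so by (6) its hub has a non-backlogged slot within $O(\varepsilon t)$ slots. All wide traffic parked at $t_1$ has then passed the hub. It reaches the valves within a further $O(\varepsilon t)$ slots, which ends the transition.

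By (I2) and Lemma 1, each valve of $v$ now holds $\Omega(t)$ major work. Station $v$ becomes closed, and the stations whose first gate is $v$ become held.

*Opening.* Suppose that the event opens a closed station $v$. By (I2), all its wide clients have $U=O(\varepsilon t)$. By (6), each of its valves has a non-backlogged slot within $O(\varepsilon t)$ slots. The transition ends once all of them have had one, and $v$ becomes free.

Let $w$ be a station whose last gate is $v$. Its earlier gate valves were settled at $t_1$. So all but $O(\varepsilon t)$ of its outstanding traffic was waiting at the last valve, including $\Omega(t)$ heavy traffic. All the waiting traffic crosses during the transition.

By (R3), no wide packet of $w$ crosses in an earlier slot than this heavy traffic. The hub of $w$ follows immediately, and it cannot clear that much heavy work in $O(\varepsilon t)$ slots. The wide traffic is therefore stopped at the hub, and $w$ becomes busy.

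If $v$ is a gate of $w$ but not its last, then a later gate is already closed. The parked traffic of $w$ stays parked.

### C.6 Completing the Induction

After either transition, stray traffic has three possible origins. It was stray at $t_1$, it was generated during the transition, or it is one of the $O(\varepsilon t)$ remainders in C.5. This gives (I1).

For (I2), consider the whole current round of a client. At $\bar s$ it had $U=O(\varepsilon t)$, by (8). Traffic generated after the transition at $\bar s$ is not done before $\bar a$ if it is heavy, or before $\bar r$ if it is wide. After the transition at that second event, the client is served in every slot, except for at most $\varepsilon t$ slots of diverted work. Together with C.1, this gives (I2). For a round already in progress at $T_0$, the same count starts from the values in C.3.

The constants are fixed in the following order, each depending only on earlier ones:

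1. those of C.3 and (8);
2. the length of closing transitions;
3. the error in (I2) for wide clients, since $\bar s$ and $\bar r$ are both closings;
4. the length of opening transitions;
5. the error in (I2) for heavy clients, and the bound in (I1);
6. the settling time, and the relative errors in (3).

They are therefore uniform over all stages. For small $\varepsilon$, the errors in (3) are below $\delta$, and the induction continues forever.

At every closing, a wide client has $U=\beta_h(\bar r-\bar s)+O(\varepsilon\bar r)=\Omega(\bar r)$. Hence $\limsup_tR(t)/t>0$. ∎

## Appendix D: Three Realizations

Fix $d\ge1$, $\rho\in(\rho_d,1)$ and the timetable of Lemma 1.

### D.1 Proof of Theorem 1(ii)

Create one node for each station. For every station $v$ with gates $g_1,\dots,g_k$, include the links of the path $(g_1,\dots,g_k,v)$. This path is simple, because the gates have distinct types and their index shifts lie strictly between $0$ and $N$. The hub of $v$ is its processor, and its valves are its outgoing links. All capacities equal $C$.

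Station $v$ has its own database, cached at $g_1$. If $g_1$ has position $2$, the cache is instead one private link upstream of $g_1$.

If $v$ has rank $\nu$, its clients' live packets reach it over a private path of $\nu-1$ links and are processed there, with $\zeta=1$. The heavy client has workload $C$ and destination $v$. A wide client has workload $1$ and $\xi=C$, and its destination is the head of its valve.

Conditions (R1), (R2) and (R4) hold, and the lag is at most $d$ by (T2).

At a valve whose owner has rank $\nu$, major work has count $\nu$. A static packet there has count equal to its position $i\ge\nu$. The heavy and wide traffic of one station have equal counts up to and including the hub. The rule $\pi_0$ therefore gives (R3).

Proposition 2 now yields $\rho^\star_{\pi_0}(d)\le\rho$. Let $\rho\downarrow\rho_d$. ∎

### D.2 Proof of Theorem 1(iii)

Modify D.1 by giving heavy and wide clients separate databases and live paths. Prepend two private links to each heavy static path, three to each wide static path, and one to each wide live path. All lags are now at most $d+2$.

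At a valve, major work has count $\nu+1$. Heavy and wide static packets in position $i\ge\nu$ have counts $i+2$ and $i+3$. At a hub, heavy and wide pairs have counts $\nu-1$ and $\nu$.

All priorities required by (R3) are thus strict, so $\rho^\star_\pi(d+2)\le\rho_d$ for every $\pi$. ∎

### D.3 Proof of Theorem 2

Choose $d$ and $\rho$ with $\rho_d<\rho<\min(\eta,1)$.

*The network.* Create a server node $o$. For each station $v$, create a separate directed line that ends at $o$ and consists, in order, of:

1. three ordinary links;
2. one valve for each gate of $v$, owned by that gate, with an ordinary link between consecutive valves;
3. a final link, which is the hub of $v$.

Add an ordinary link from $o$ to the tail of every valve. Hubs, valves and ordinary links have capacities $C$, $C^2$ and $C^3$, respectively. Every function has workload $W$, to be chosen below. Node $o$ has processing capacity $WC$, and all other nodes have capacity $1$.

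Every client has source $o$. The wide clients of $v$ use a database cached at the first node of its line. They have $\zeta=1$ and $\xi=C^2$, and each is destined for the head of its own valve. The heavy client uses a database cached at the second node, has $\zeta=C$, and is destined for $o$.

Designated ERs process at $o$ and send wide outputs over the direct two-link path. Conditions (R1) and (R2) hold. Major work has count $2$ at a valve, where static packets have count at least $3$. Along a line, heavy static packets have smaller counts than wide ones. So (R3) holds for every $\pi$.

*Routes processed at $o$.* The virtual queues of $o$ and of its outgoing links are always zero, because the arrivals of one slot cannot exceed those capacities.

Consider an ER that processes at $o$. Its live input path is trivial, and its static path is unique because line nodes have out-degree one. A heavy output path is trivial. A wide output must end with its own valve, which is the only link entering its destination.

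Among these ERs, the designated one therefore has minimum weight and uniquely fewest edges. Hence DI-DCNC diverts a request only by processing it at some node $i\ne o$.

*Routes processed elsewhere.* At time $t$, every designated ER has weight at most $Lt$, where $L$ does not depend on $W$. An ER processed at $i\ne o$ has weight at least $W\tilde Q_i(t)$, so it is selected only if $\tilde Q_i(t)\le Lt/W$. It follows that
$$\tilde Q_i(t)\le Lt/W+Wn_c/\varepsilon\qquad\text{for all }t.$$
The work assigned to $i$ before $t$ is at most $t+\tilde Q_i(t)$. The number of requests diverted before $t$ is therefore at most
$$|\mathcal V|\Big(\frac tW+\frac{Lt}{W^2}+\frac{n_c}\varepsilon\Big).$$
Each diverted request places at most $3C$ slots of work on any link, and none on the processor of $o$. A sufficiently large $W$ gives (R4).

All rates are positive and the designated ERs have utilization below $\eta$, so $\boldsymbol\lambda$ is interior to $\eta\Lambda(x)$. Proposition 2 completes the proof. ∎
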